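# The Price of Fluctuation in Stochastic Bin-Packing with Time-Varying Item Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs in a computing cluster change their resource needs while they run. For jobs with finitely many Markovian phases, Hong, Xie and Wang brought the number of active servers within $O(\sqrt r)$ of the value of a single-server linear program, where $r$ is the arrival rate. Their constant depends on the job model. We determine the best such guarantee that holds uniformly over job models. We fix the service limit, the number of arrival types and a small contention budget. We assume bounded costs, no cost for a lone job, and mean remaining service times of at most one.

If job trajectories have a concave $L^1$ modulus of continuity $\omega$, measured through the cost function, then the worst-case gap between the optimal policy and the linear program has order
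$$\sqrt r\int_{1/r}^\infty \omega(t)\,t^{-3/2}\,dt .$$
For $\omega(t)=\min\{1,t^\alpha\}$, this is $\sqrt r$ when $\alpha>1/2$, $\sqrt r\log r$ when $\alpha=1/2$, and $r^{1-\alpha}$ when $\alpha<1/2$. If instead jobs leave each phase at rate at most $\nu$, the worst-case gap has order $\min\{r,\nu^{1/4}\sqrt r\}$.

The lower bounds apply to every dispatch policy and use one resource, two arrival types and two jobs per server. The upper bounds come from a new conversion policy, Pause-and-Replay. They meet the budget without violation and depend on neither the number of phases nor any mixing time.

## 1 Introduction

### 1.1 Background and Motivation

A cluster scheduler places each arriving job on a server, where the job stays until it finishes. To use few servers, the scheduler must find jobs that fit together. Stolyar [12] and Stolyar and Zhong [13, 14] modeled this as bin-packing with Poisson arrivals and random departures. For fixed job sizes, they gave policies whose excess over a linear-programming bound is $o(r)$ as the arrival rate $r$ grows.

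Hong, Xie and Wang [6] let each job's size follow a finite Markov chain, and imposed a budget on the resulting contention. They bounded the optimal number of servers $N^*$ from below by the value $\bar N^*$ of a *single-server problem*, in which a server may start any job at any moment. Their policy Join-Requesting-Server (JRS) uses at most $\bar N^*+O(\sqrt r)$ servers and exceeds the budget by a fraction $O(r^{-1/2})$. They asked whether the gap can be reduced and whether the violation can be avoided.

That theorem fixes the job model before $r$ grows. Its proof gives a constant containing the product of the largest transition rate, the number of phases, and a coupling time of the single-server chain. A job that runs for days and changes size every few seconds makes this product very large. Finer models of such a job make it larger still.

It is therefore unclear how much fluctuation the single-server bound can tolerate. We answer this question up to constant factors, for two measures of fluctuation.

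### 1.2 Problem Formulation: A Simplified Version

Suppose a job has size $Y_s$ at age $s$, with $Y_s=0$ after it leaves. Suppose also that a server's contention cost is a $1$-Lipschitz function of its total load. Choose the time unit so that mean remaining service times are at most one.

The *roughness* of the jobs is described by a concave function $\omega$ such that, from every starting phase,
$$\mathbb E\int_0^\infty |Y_{s+t}-Y_s|\,ds\le\omega(t).$$
Their *speed* is an upper bound $\nu$ on the rate of leaving a phase.

We ask how large $N^*-\bar N^*$ can be given $\omega$ alone, or given $\nu$ alone. Section 2 defines roughness for general costs. These include the overflow indicator, which our lower bounds use.

### 1.3 Main Result

Fix the service limit, the number of arrival types and a budget $\epsilon\le1/100$. Under the normalizations of Section 2, Theorems 1 and 2 give the following orders.

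| Restriction on the jobs | Worst-case $N^*-\bar N^*$ |
|---|---|
| any modulus $\omega$ | $\sqrt r\int_{1/r}^\infty\omega(t)t^{-3/2}dt$ |
| $\omega(t)=\min\{1,Vt\}$, as for $V$ size changes per job | $\min\{r,\sqrt{Vr}\}$ |
| $\omega(t)=\min\{1,\sqrt t\}$ | $\sqrt r\log r$ |
| $\omega(t)=\min\{1,t^\alpha\}$, $\alpha<1/2$ | $r^{1-\alpha}$ |
| speed at most $\nu$ | $\min\{r,\nu^{1/4}\sqrt r\}$ |

Thus the $O(\sqrt r)$ guarantee holds uniformly over a roughness class exactly when $\int_0^1\omega(t)t^{-3/2}dt<\infty$. The modulus $\sqrt t$ of Brownian motion just fails this test.

Speed is tolerated better than one might expect. The worst-case gap is $o(r)$ exactly when $\nu=o(r^2)$. So the single-server bound can remain accurate even if every job changes phase many times between consecutive arrivals to the whole system.

Our lower bounds concern $N^*-\bar N^*$. They limit every theorem that compares a policy with the single-server value, as the analysis in [6] does. They do not bound the distance of any particular policy from $N^*$.

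### 1.4 Approach Overview

The single-server problem can start a job at the ideal moment, while a real server must wait for an arrival. This raises two questions.

*How long must servers wait? What does a wait cost?*

**Waiting.** Suppose requests and arrivals are independent and have the same rate $\lambda$. Under any matching, the wait $W$ satisfies $\lambda\,\mathbb E\min\{W,\tau\}\gtrsim\sqrt{\lambda\tau}$ at every scale $\tau\ge1/\lambda$. We show that serving the newest request first attains this order at all scales at once, even when requests depend on earlier dispatch decisions.

**Hard instances.** We pair a job whose size climbs a staircase with a job whose size descends it. They fit if they start together, and a late start causes an overflow at every step. The step lengths determine the cost of a wait.

**A meta-policy.** Our policy runs a simulation of each server and *pauses* it while the server waits. Afterwards the simulation *replays* what the real jobs did in the meantime. The simulated servers form a product-form network, so no mixing estimate is needed. A wait of length $W$ then costs at most $\omega(W)$ per resident job.

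**Relation to earlier techniques.** The linear program, tokens, virtual jobs and backup servers come from [6]. Simulated copies are also used for restless bandits in [7], and [8] proves a square-root lower bound there through local instability, a different mechanism.

Our product form is of the classical type [1, 9]. We also use the forward–backward martingale idea of Lyons and Zheng [11], and the standard coupling that runs two processes independently until they meet [10].

The threshold $\alpha=1/2$ is known in static matching on a line with cost $|x-y|^\alpha$. Caracciolo et al. [3] found the same three regimes for the Dyck (last-in-first-out) matching. The optimal two-sided matching has the smaller critical order $\sqrt{n\log n}$ [2, 4]. Our waiting lower bound uses the window-counting argument familiar from Poisson matching [5]. What is new here is that these phenomena govern packing with time-varying sizes, and that speed enters through its fourth root.

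### 1.5 Paper Organization

Section 2 gives the model and Section 3 states the results. Section 4 defines the policy and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Problem Formulation

We use the model of [6] with two normalizations, (N1) and (N2).

**Job Model.** Each job follows an independent continuous-time Markov chain $(J_s)$ on $\mathcal I\cup\{\perp\}$. The finite set $\mathcal I$ contains the phases, and the absorbing state $\perp$ denotes departure. Let $Q$ be the generator and $\mu_p$ the rate of leaving phase $p$.

Type $i$ jobs start in phase $i$ and arrive in an independent Poisson stream of rate $\Lambda_i$. The *arrival types* are those with $\Lambda_i>0$, and $r=\sum_i\Lambda_i$. We discard phases that no job can reach, and assume:

> **(N1)** From every phase, the mean time to departure is at most $1$.

The steady-state mean number of jobs is denoted by $\rho$. It does not depend on the policy, and $\rho\le r$.

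**Server Model.** There are infinitely many servers. A server's configuration $k\in\mathbb Z_+^{\mathcal I}$ counts its jobs in each phase and satisfies $|k|\le K_{\max}$. Jobs are dispatched on arrival and never move. We write $e_p$ for a unit vector and set $e_\perp=0$.

**Cost of Resource Contention.** A server in configuration $k$ incurs cost at rate $h(k)$. We assume:

> **(N2)** $0\le h\le1$, and $h(k)=0$ when $|k|\le1$.

**Performance Goal.** A policy $\sigma$ may be randomized and history-dependent, but it does not see the future. Starting from an empty system, let $N(\sigma)$ and $H(\sigma)$ be the long-run averages of the expected number of nonempty servers and the expected total cost rate. We consider policies for which these limits exist.

For a budget $\epsilon\in(0,1]$, let $N^*$ be the infimum of $N(\sigma)$ subject to $H(\sigma)\le\epsilon N(\sigma)$. The policies we construct also have a unique stationary distribution, as required in [6].

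**Single-Server Bound.** Let $\gamma(k,k')$ be the rate at which phase changes and departures take $k$ to $k'\ne k$, and let $\gamma_k=\sum_{k'}\gamma(k,k')$. A *flow* consists of nonnegative numbers $x_k$ for $k\neq0$, and $u_{k,i}$ for $|k|<K_{\max}$, such that
$$\sum_{k'}x_{k'}\gamma(k',k)+\sum_i u_{k-e_i,i}=\gamma_kx_k+\sum_i u_{k,i}=:f_k,\qquad \sum_k u_{k,i}=\Lambda_i \tag{1}$$
for all $k$ and $i$. Undefined terms are zero. Here $x_k$ is a mean number of servers, and $u_{k,i}$ is the rate of adding type $i$ jobs to servers in configuration $k$. Define
$$\bar N^*=\min\Big\{\sum_k x_k:\ (x,u)\text{ is a flow},\ \sum_k(h(k)-\epsilon)x_k\le0\Big\}.$$
This is the linear program of [6, Appendix C], rescaled to count servers. We study $\Delta=N^*-\bar N^*$.

**Roughness and Speed.** For a function $g$ of the configuration, define a pseudometric on $\mathcal I\cup\{\perp\}$ by
$$d_g(p,p')=\max_{|k|<K_{\max}}|g(k+e_p)-g(k+e_{p'})|.$$
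A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. In particular, $\omega(t)\ge\min\{t,1\}$. An instance is *$\omega$-regular* if
$$\mathbb E_p\int_0^\infty d_h(J_s,J_{s+t})\,ds\le\omega(t)\qquad\text{for all }p\in\mathcal I,\ t\ge0. \tag{2}$$
It has *speed at most $\nu$* if $\mu_p\le\nu$ for all $p$.

The condition of Section 1.2 implies (2). As another example, suppose that $h$ depends only on sizes, and that from each phase a job makes at most $V$ size changes in expectation, counting its departure. Then (2) holds with $\omega(t)=\min\{1,Vt\}$.

## 3 Main Result and Our Approach

### 3.1 Main Result

Fix integers $K,m\ge2$ and a budget $0<\epsilon\le1/100$. The suprema below range over instances that satisfy (N1) and (N2), with total arrival rate $r$, budget $\epsilon$, $K_{\max}\le K$ and at most $m$ arrival types. The number of phases is unrestricted. Put
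$$I_\omega(r)=\sqrt r\int_{1/r}^\infty\omega(t)\,t^{-3/2}\,dt.$$

**Theorem 1 (Price of Roughness).** *For every modulus $\omega$ and every $r>0$,*
$$\frac{I_\omega(r)}{5000}\ \le\ \sup_{\omega\text{-regular}}\Delta\ \le\ \frac{8Km}{\epsilon}\,I_\omega(r).$$

**Theorem 2 (Price of Speed).** *For every $\nu\ge3$ and every $r>0$,*
$$\frac{\min\{r,\nu^{1/4}\sqrt r\}}{1200}\ \le\ \sup_{\text{speed}\,\le\,\nu}\Delta\ \le\ \min\Big\{r,\ \frac{26K\sqrt m}{\epsilon}\,\nu^{1/4}\sqrt r\Big\}.$$

### 3.2 Our Approach

**Decomposition into Scales.** Let $\varphi(y)=\min\{y,\sqrt y\}$. Given a modulus, let $\beta$ be the measure on $(0,1]$ for which $\beta((t,1])$ is the right derivative $\omega'(t)$. Then
$$\omega(t)=\int\min\{t,\tau\}\,\beta(d\tau),\qquad\text{and we define}\qquad \Phi_\omega(r)=\int\varphi(r\tau)\,\beta(d\tau). \tag{3}$$

Substituting $\min\{t,\tau\}$ for $\omega(t)$ in the definition of $I_\omega$ gives $2r\tau$ if $r\tau\le1$, and $4\sqrt{r\tau}-2$ otherwise. Also $\varphi(r\tau)\ge\tau\varphi(r)$ for $\tau\le1$, and $\int\tau\,\beta(d\tau)=1$. Hence
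$$2\Phi_\omega\le I_\omega\le4\Phi_\omega,\qquad \Phi_\omega\ge\varphi. \tag{4}$$

**Lower Bound.** Our lower bounds also cover policies that overspend the budget. Define
$$\operatorname{err}(\sigma)=\big(N(\sigma)-\bar N^*\big)^++\big(H(\sigma)/\epsilon-N(\sigma)\big)^+.$$

**Theorem 3 (Lower Bound).** *Let $0<\epsilon\le1/100$ and $r>0$. The instances below satisfy (N1) and (N2). Each has $K_{\max}=2$, two arrival types, one resource, and a cost proportional to the overflow indicator.*

*(a) For every modulus $\omega$, there is an $\omega$-regular instance in which every policy has $\operatorname{err}(\sigma)\ge I_\omega(r)/5000$.*

*(b) For every $\nu\ge3$, there is an instance of speed at most $\nu$ in which every policy has $\operatorname{err}(\sigma)\ge\min\{r,\nu^{1/4}\sqrt r\}/1200$. It has at most $8\nu$ phases. Its job model, cost and arrival proportions do not depend on $r$.*

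The job model in (a) depends on $r$. In general it must, since each fixed finite model has $\Delta=O(\sqrt r)$. Part (b) shows that the order $\sqrt r$ in the conversion theorem of [6] is tight, and that its constant must grow at least like $|\mathcal I|^{1/4}$ in the worst case.

**Converting a Flow into a Policy.** Call a flow *positive* if $x_k>0$ for all $k\ne0$. The policy Pause-and-Replay (PAR) takes a positive flow as input. It has two modes, *lockstep* and *catch-up*.

**Theorem 4 (Conversion Theorem).** *Assume (N1) and (N2), and let $\sigma$ be PAR with a positive flow $(x,u)$. Suppose that either*

*(a) the instance is $\omega$-regular and the mode is lockstep; or*

*(b) the speed is at most $\nu$, the mode is catch-up with tick rate $\nu$, and $\omega(t)=\min\{1,3\sqrt\nu\,t\}$.*

*Then the system has a unique stationary distribution, and*
$$\max\Big\{\Big|N(\sigma)-\sum_k x_k\Big|,\ \Big|H(\sigma)-\sum_k h(k)x_k\Big|\Big\}\le(5K_{\max}-2)\sum_i\Phi_\omega(\Lambda_i).$$

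**Proof of Theorems 1 and 2 Based on Theorems 3 and 4.** The lower bounds follow from Theorem 3.

For the upper bounds, we first note that a positive flow exists. For each $k\neq0$, open servers at a small rate, give each one $|k|$ jobs that can reach the phases of $k$, and let it drain. Give every remaining arrival its own server. Mixing with this flow shows that positive flows are dense among all flows.

Let $\Sigma=\sum_i\Phi_\omega(\Lambda_i)$ and $B=5K\Sigma$. We claim that $\Delta\le3B/\epsilon$. Giving each job its own server uses $\rho$ servers at zero cost, so $\Delta\le\rho\le r$. We may therefore assume that $\delta=2B/(\epsilon\rho)<1$.

Mix an optimal flow, with weight $1-\delta$, and the one-job-per-server flow, with weight $\delta$. The mixture satisfies
$$\sum_k x_k\le\bar N^*+2B/\epsilon,\qquad \sum_k(h(k)-\epsilon)x_k\le-2B.$$
Apply Theorem 4 to a sufficiently close positive flow. Then $N(\sigma)$ and $H(\sigma)$ are within $B$ of the mixture's values. Hence $H(\sigma)\le\epsilon N(\sigma)$ and $N(\sigma)\le\bar N^*+3B/\epsilon$, which proves the claim.

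In case (a), $\Sigma\le mI_\omega(r)/2$ by (4). In case (b), $\Phi_\omega(\Lambda)\le\sqrt{3\Lambda}\,\nu^{1/4}$, so $\Sigma\le\sqrt{3mr}\,\nu^{1/4}$. Since $15/2<8$ and $15\sqrt3<26$, the upper bounds follow. ∎

## 4 Proposed Meta-Policy: Pause-and-Replay (PAR)

### 4.1 How a Job Is Replayed

Choose a tick rate $\nu\ge\max_p\mu_p$. A job *ticks* at each of its transitions. The policy adds dummy ticks at rate $\nu-\mu_p$ in phase $p$, and at rate $\nu$ after departure.

By uniformization, the ticks form a Poisson process of rate $\nu$. The initial phase $S_0$ and the phases $S_1,S_2,\dots$ after successive ticks form a Markov chain with kernel $P=I+Q/\nu$, independent of the tick times.

A *copy* of the job follows this recorded sequence. If the job has made $n$ ticks and the copy has made $\hat n\le n$ steps, then the copy is in phase $S_{\hat n}$ and its *lag* is $D=n-\hat n$. A copy starts with lag zero and is deleted on reaching $\perp$. When the copy is allowed to move, it does so as follows.

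- **Lockstep.** The copy steps at each tick of the job.
- **Catch-up.** If $D=0$, the copy steps at each tick of the job. If $D>0$, it steps at the rings of an independent Poisson clock of rate $\nu$.

### 4.2 Description of Pause-and-Replay

Each server is *free*, *normal* or *backup*. Whenever a free server is needed, we take the one with the lowest index.

A normal server keeps a copy of each real job sent to it. It may also hold *virtual jobs*, which are simulated with generator $Q$ and have no real counterpart. Its *simulated configuration* counts the phases of its copies and virtual jobs.

A normal server is either *running* or *paused*. Copies and virtual jobs move only while it runs. For each arrival type $i$, the dispatcher keeps a stack of tokens, of height $Z_i$.

- **Step 1 (Requesting).** At rate $u_{0,i}$, a free server becomes normal, pauses, and pushes a token on stack $i$. Whenever a server's simulated configuration changes to some $k\ne0$, it makes a random choice. With probability $u_{k,i}/f_k$ it pauses and pushes a token on stack $i$. With the remaining probability $\gamma_kx_k/f_k$ it runs. When its simulated configuration changes to $0$, it becomes free.
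- **Step 2 (Dispatching).** A type $i$ arrival pops the top token of stack $i$ and joins that token's server. If the stack is empty, the job takes a free server, which serves it alone as a backup.
- **Step 3 (Trimming).** At rate $Z_i$, the top token of stack $i$ is popped and its server receives a virtual job of type $i$.

A pop changes the simulated configuration, so it triggers a new choice in Step 1.

No copy is ever ahead of its job. Hence every real job on a normal server has a live copy. It follows that the service limit holds and that free servers are empty.

## 5 Proof of Theorem 4 (Conversion Theorem)

### 5.1 Preliminaries

Let $\mathcal G_t$ contain all arrival times, tick times, clock rings, random choices and simulated phases up to time $t$. It omits the phases $S_{\hat n+1},S_{\hat n+2},\dots$ that have not yet been replayed, and does not reveal which ticks were dummies.

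Steps 1–3 never consult the omitted phases. So, given $\mathcal G_t$, these form independent $P$-chains started from the current phases of the copies. In both modes, a copy on a running server steps at rate $\nu$. With respect to $(\mathcal G_t)$, it therefore evolves with generator $Q$, whatever its lag.

Define the *simulated network* by the following data:

- the number $n_k$ of running servers with simulated configuration $k$;
- for each $i$, the simulated configurations $k_{i1},\dots,k_{iZ_i}$ of the servers in stack $i$, from bottom to top.

By the preceding paragraph, this is a Markov chain. It does not explode, because its total jump rate is at most affine in the number of servers opened so far.

### 5.2 Steps and Lemmas Needed for the Proof

**Lemma 1 (Product Form).** *The simulated network returns to the empty state in finite mean time. In steady state, type $i$ tokens are created at rate $\Lambda_i$, and*
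$$\mathbb E\,n_k=x_k,\qquad \mathbb E Z_i=\Lambda_i\,\mathbb P(Z_i=0)\le\varphi(\Lambda_i).$$
*The whole system has a unique stationary distribution.*

Returns of the simulated network to the empty state are regeneration times for tokens, copies and virtual jobs. Their long-run averages are therefore given by the renewal–reward theorem. Let $W_i$ have the long-run distribution of the time that a type $i$ token spends in its stack.

**Lemma 2 (Waiting Times).** *For every $\tau>0$, $\ \Lambda_i\,\mathbb E\min\{W_i,\tau\}\le5\varphi(\Lambda_i\tau)$.*

**Lemma 3 (Replay Error).** *Let $g$ be $h$ or $\mathbf 1\{k\ne0\}$. The steady-state mean of the sum of $d_g(S_{\hat n},S_n)$, over all copies on running servers, is at most*
$$(K_{\max}-1)\sum_i\Lambda_i\,\mathbb E\,\omega(W_i).$$

### 5.3 Proof of Theorem 4 Based on Lemmas 1–3

Let $g$ be $h$ or $\mathbf 1\{k\ne0\}$. We compare the sum of $g$ over all real configurations with its sum over the simulated configurations of running servers. By Lemma 1, the second sum has mean $\sum_k g(k)x_k$.

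Since $0\le g\le1$, the two sums differ by at most the total of four terms:

1. the number of paused servers;
2. the number of backup servers;
3. the number of virtual jobs on running servers;
4. the sum in Lemma 3.

The last term covers running servers without virtual jobs, where we replace copies by real jobs one at a time.

The first term has mean $\sum_i\mathbb EZ_i$. Backup servers are opened at rate $\sum_i\Lambda_i\mathbb P(Z_i=0)=\sum_i\mathbb EZ_i$, and virtual jobs are created at the same rate. By (N1), each contributes to its term for a mean time of at most one. So the first three terms have total mean at most $3\sum_i\varphi(\Lambda_i)$.

Integrating Lemma 2 against $\beta$ gives $\Lambda_i\mathbb E\,\omega(W_i)\le5\Phi_\omega(\Lambda_i)$. Lemma 3 and (4) now give the stated bound. ∎

### 5.4 Proofs of Lemmas 1–3

**Proof of Lemma 1.** View servers as moving between *nodes*. There is a node $k$ for running in configuration $k$, a node $(k,i)$ for waiting in stack $i$ when $u_{k,i}>0$, and a node $\partial$ for being free. Put
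$$F(k)=\gamma_kx_k,\qquad F(k,i)=u_{k,i},\qquad F(\partial)=f_0 .$$
Let $R(a,b)$ be the probability that a server leaving node $a$ goes next to node $b$. The balance equations in (1) say that $\sum_aF(a)R(a,b)=F(b)$.

Give each state $s$ the weight
$$\Pi(s)=\prod_k\frac{x_k^{n_k}}{n_k!}\ \prod_i\prod_{j=1}^{Z_i}\frac{u_{k_{ij},i}}{\Lambda_i+j}.$$
Write $s+a$ for $s$ with one server added at node $a$, on top of the stack if $a$ is a waiting node. Set $s+\partial=s$.

Every move has the form $s+a\to s+b$. For each kind of node, $\Pi(s+a)$ times the rate of leaving $a$ equals $\Pi(s)F(a)$. The move therefore has flux $\Pi(s)F(a)R(a,b)$. Summing over $b$, or over $a$, gives
$$\text{flux out of }s+a\text{ from node }a\ =\ \Pi(s)F(a)\ =\ \text{flux into }s+a\text{ at node }a. \tag{5}$$

Thus $\Pi$ is invariant. It is summable because $\sum_ku_{k,i}=\Lambda_i$. Since the flow is positive, every server can run until it is empty, so the empty state is reachable from every state. Hence the normalization of $\Pi$ is the unique stationary distribution, and the empty state is positive recurrent.

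Under this distribution, $n_k$ is Poisson with mean $x_k$, and
$$(\Lambda_i+z)\,\mathbb P(Z_i=z)=\Lambda_i\,\mathbb P(Z_i=z-1),\qquad z\ge1.$$
Summing over $z$ shows that pops occur at mean rate $\Lambda_i$, and that $\mathbb EZ_i=\Lambda_i\mathbb P(Z_i=0)\le\Lambda_i$. Multiplying by $z$ before summing gives $\mathbb EZ_i^2=\Lambda_i$. So $\mathbb EZ_i\le\varphi(\Lambda_i)$.

Finally, add the unreplayed records, the server indices and the backup jobs to the state. This gives a countable Markov chain whose empty state is reachable from everywhere. The probability that the simulated network is empty converges to a positive limit, and the number of real jobs is tight. So, for some $M$ and all large $t$, with probability bounded away from zero the system at time $t$ consists of at most $M$ backup jobs. From any such state, it is empty one time unit later with probability bounded away from zero. The empty state is therefore positive recurrent, which gives a unique stationary distribution. ∎

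**Proof of Lemma 2.** Drop the index $i$ and work in stationarity. The quantity $\Lambda\,\mathbb E\min\{W,\tau\}$ is the mean number of tokens present at time $\tau$ that were pushed after time $0$. This is at most $\Lambda\tau$.

A token at height $j$ can be popped only when the stack has height $j$. So the number of such tokens is also at most
$$1+\max_{0\le s\le\tau}\big(Z(\tau)-Z(s)\big).$$

Pops have intensity $c(Z)$, where $c(z)=(\Lambda+z)\mathbf 1\{z>0\}$. By (5), the flux into any state through pushes on this stack equals the flux out of it through pops. Hence, in the time-reversed chain, moves that undo a push also have intensity $c(Z)$. It follows that
$$M_s=\#\{\text{pops in }(0,s]\}-\int_0^s c(Z),\qquad \tilde M_s=\#\{\text{pushes in }[\tau-s,\tau)\}-\int_{\tau-s}^\tau c(Z)$$
are martingales, for the forward and reversed filtrations respectively. Both have second moment $\Lambda\tau$ at $s=\tau$.

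The two integrals cancel in the increments of $Z$. Except at jump times,
$$Z(\tau)-Z(s)=\tilde M_{\tau-s}+M_s-M_\tau .$$
By Doob's $L^2$ inequality and $\mathbb EM_\tau=0$, the expected maximum is at most $4\sqrt{\Lambda\tau}$. Finally, $\min\{y,1+4\sqrt y\}\le5\varphi(y)$. ∎

**Proof of Lemma 3.** Follow one copy. While its server runs, charge it at rate $d_g(S_{\hat n},S_n)$ in lockstep mode. In catch-up mode, charge it at the larger rate $\mathbf 1\{D>0\}$.

Let $\Psi(p,D)$ be the expected total future charge, from copy phase $p$ and lag $D$, if the server never pauses again. Then $\Psi(p,0)=0$, and $0\le\Psi\le1$ by (N1). We claim that
$$\mathbb E\,\Psi\big(p,D+\operatorname{Poi}(\nu t)\big)-\Psi(p,D)\le\omega(t)\qquad\text{for all }p,D,t. \tag{6}$$

First we deduce the lemma from (6). By the strong Markov property, the expected charge during a running period equals the expected decrease of $\Psi$ over that period. A pause of length $W$ leaves $p$ unchanged and adds to $D$ the job's ticks during the pause. These ticks do not affect when the pause ends, so given $W$ their number is $\operatorname{Poi}(\nu W)$.

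Since $\Psi$ starts at zero and stays nonnegative, telescoping shows that the copy's expected total charge is at most the expected sum of $\omega(W)$ over the pauses during its life. Each pause affects at most $K_{\max}-1$ copies. Summing over a regeneration cycle proves the lemma.

*Proof of (6) in lockstep mode.* Here
$$\Psi(p,D)=\frac1\nu\sum_{j\ge0}\mathbb E_p\,d_g(S_j,S_{j+D}).$$
By the triangle inequality,
$$\Psi(p,D+n)-\Psi(p,D)\le\frac1\nu\sum_{j\ge0}\mathbb E_p\,d_g(S_j,S_{j+n}).$$
Averaging the right side over $n\sim\operatorname{Poi}(\nu t)$ gives $\mathbb E_p\int_0^\infty d_g(J_s,J_{s+t})\,ds$.

For $g=h$, this is at most $\omega(t)$ by (2). For $g=\mathbf 1\{k\ne0\}$, the integrand indicates a departure in $(s,s+t]$, so the expectation is at most $\min\{t,1\}\le\omega(t)$.

*Proof of (6) in catch-up mode.* A positive lag moves up and down at rate $\nu$ each, and a zero lag stays zero. So $\Psi$ is the mean time until the lag vanishes or the copy is deleted. Starting from lag $D+1$ and stopping when the lag first equals $1$ gives
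$$\Psi(p,D+1)\le\Psi(p,D)+\max_{p'}\Psi(p',1).$$

Let $X$ be the symmetric walk with these rates, started at $0$, and let $T$ be its hitting time of $-1$. By the reflection principle, Fourier inversion, and the bound $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$,
$$\mathbb P(T>t)=\mathbb P(X_t\in\{0,1\})\le\frac1\pi\int_{-\pi}^{\pi}e^{-2\nu t(1-\cos y)}\,dy\le\frac1{\sqrt{\nu t}}.$$
Applying the Markov property at time $1$ and using $\Psi\le1$, we get
$$\Psi(p',1)\le\int_0^1\mathbb P(T>t)\,dt+\mathbb P(T>1)\le\frac3{\sqrt\nu}.$$
The left side of (6) is thus at most $3\sqrt\nu\,t$. It is also at most $1$. ∎

## 6 Proof of Theorem 3 (Lower Bound)

### 6.1 Preliminaries

Both constructions have $K_{\max}=2$ and two arrival types, *hosts* and *guests*. Guests arrive at rate $\lambda$. For an integer $n$, the server capacity is $2n+3$ and the sizes are as follows.

| State of the job | Size |
|---|---|
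| host at level $j\in\{0,\dots,n+1\}$ | $j+1$ |
| guest at level $j\in\{0,\dots,n\}$ | $2n+2-j$ |
| *full* job of either type | $2n+3$ |

A lone job never overflows. A full job overflows with any partner, and two guests always overflow. A host at level $j$ and a guest at level $j'$ overflow exactly when $j>j'$. The cost is $h_0$ times the overflow indicator.

A *pairing* occurs when an arrival joins another job. Its *gain* is the expected time the two jobs spend together without overflow, minus the expected time they spend together with overflow. The gain depends only on the two phases at the moment of pairing. Let $\Gamma(\sigma)$ be the long-run expected gain per unit time.

Each construction has a *reference flow*. In it, every guest joins a host in one designated phase, and no other pairing occurs. Let $\bar N\le\rho$ be its number of servers. Let $G^*$ be the gain of the designated pairing and $O^*>0$ its expected overflow time. We set
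$$h_0=\frac{\epsilon\bar N}{\lambda O^*}. \tag{7}$$
The reference flow then meets the budget with equality, so $\bar N^*\le\bar N$.

**Lemma 4 (Accounting).** *Every policy satisfies $3\operatorname{err}(\sigma)\ge\lambda G^*-\Gamma(\sigma)$.*

**Proof.** The number of active servers is the number of jobs minus the number of pairs. By Little's law,
$$N(\sigma)+2H(\sigma)/h_0=\rho-\Gamma(\sigma).$$
Let $\eta=\epsilon/h_0$. This is the fraction of overflowing servers in the reference flow, so $\eta\le1$. For that flow, the same identity reads $(1+2\eta)\bar N=\rho-\lambda G^*$. Subtracting gives
$$(1+2\eta)\big(N(\sigma)-\bar N\big)+2\eta\big(H(\sigma)/\epsilon-N(\sigma)\big)=\lambda G^*-\Gamma(\sigma).$$
The left side is at most $3\operatorname{err}(\sigma)$. ∎

For a quantity $F$ attached to each guest, write
$$\langle F\rangle=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{\text{guests arriving in }[0,T]}F .$$

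**Lemma 5 (Unavoidable Waiting).** *Consider a point process of requests that is independent of the guests' arrival times and has intensity at most $\lambda$. Assign distinct earlier requests to some of the guests, in any manner. Let $W$ be the time from a guest's request to its arrival, with $W=\infty$ if it has no request. Then, for every $\tau>0$,*
$$\langle\min\{W,\tau\}\rangle\ge\varphi(\lambda\tau)/4 .$$

**Proof.** Let $A_s$ and $R_s$ count the guests and the requests in $(s,s+\tau]$. At least $(A_s-R_s)^+$ of these guests have no assigned request in that window. A given guest is counted in this way for a set of $s$ of measure at most $\min\{W,\tau\}$. So it suffices to show that $\mathbb E(A_s-R_s)^+\ge\varphi(y)/4$, where $y=\lambda\tau$.

Put $X=A_s-y$. By independence and Jensen's inequality,
$$\mathbb E(A_s-R_s)^+\ge\mathbb EX^+=\mathbb EX^-=\tfrac12\mathbb E|X|.$$
If $y\le1$, then $\mathbb EX^-\ge ye^{-y}\ge y/4$. If $y\ge1$, Hölder's inequality gives
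$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}=\frac{y^{3/2}}{\sqrt{3y^2+y}}\ge\frac{\sqrt y}2.\qquad∎$$

### 6.2 Rough Jobs: Proof of Part (a)

**Step 1: The staircase.** For $j\ge1$, let $\ell_j$ be the length of the interval $\{t\in(0,1):\omega'(t)>j-1\}$. If $F$ is absolutely continuous and nondecreasing with $F(0)=0$, then
$$\sum_jF(\ell_j)=\int_0^1\lceil\omega'(t)\rceil F'(t)\,dt,\qquad \int_0^1\omega'(t)F'(t)\,dt=\int F\,d\beta .$$
Apply this to $F=\min\{\cdot,t\}$ and to $F=\varphi(r\,\cdot)$. Keeping sufficiently many positive terms $\ell_1,\dots,\ell_n$, we obtain
$$\sum_{j\le n}\min\{\ell_j,t\}\le2\omega(t)\ \text{ for all }t,\qquad \sum_{j\le n}\varphi(r\ell_j)\ge\tfrac12\Phi_\omega(r). \tag{8}$$

Let $a=1/12$ and $s_j=\ell_j/24$, so that $\sum_js_j\le a$. Define
$$\operatorname{lev}(t)=\#\{j\le n:s_1+\dots+s_j\le t\},\qquad L(w)=\sum_{j\le n}\min\{s_j,w\}.$$
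The function $L$ is nondecreasing, $n$-Lipschitz, at most $a$, and constant on $[a,\infty]$.

**Step 2: The instance.** Let $M$ be a large integer. A *ramp* is a sequence of $M$ exponential stages, each of rate $4M$, after which the job departs. Its *position* is the number of completed stages divided by $4M$, so it runs from $0$ to $3a$.

- A guest starts its ramp on arrival. At position $t$ it has level $\operatorname{lev}(t)$.
- A host is first full for an exponential time of rate $2$, its *initial phase*. It then runs a ramp. At position $t$ it has level $\operatorname{lev}(t)$ if $t<2a$, and is full otherwise.

Both types arrive at rate $\lambda=r/2$. Condition (N1) holds, and $\rho=\lambda$. The reference flow opens a server for each host and adds a guest at the moment the host starts its ramp.

Below, $o(1)$ refers to $M\to\infty$ with $r$ and $\omega$ fixed. It is uniform over policies.

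**Step 3: Gains.** Let $\xi=M^{-1/3}$. Call a ramp *punctual* if its position stays within $\xi$ of its elapsed time, up to and including departure. By Doob's inequality, this has probability $1-o(1)$. The same holds for the remainder of a ramp, uniformly in the starting stage.

Suppose a guest joins a host at ramp position $w$. There are at most $n+2$ positions at which sizes change, and ramp durations have bounded second moments. So, uniformly in $w$, the gain and the expected overflow time are within $o(1)$ of their values when both positions advance at unit speed.

At unit speed, the pair lasts for time $3a-w$. It overflows at time $t$ exactly when $t+w\ge2a$ or $\operatorname{lev}(t+w)>\operatorname{lev}(t)$.

- If $w\le a$, these two sets of times are disjoint and have measures $a$ and $L(w)$. The gain is $a-w-2L(w)$.
- If $w>a$, the time without overflow is at most $(2a-w)^+$, and the time with overflow is at least $\min\{a,3a-w\}$. The gain is at most $0$.

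In both cases the true gain is at most $a-L(w)+o(1)$. Taking $w=0$ gives $G^*=a+o(1)$ and $O^*=a+o(1)$.

Every other pairing has gain at most $0$:

- Two guests always overflow.
- Two hosts in their initial phases overflow for a mean time of at least $1/4$. They can avoid overflow only during the first host's ramp, which has mean length $1/4$.
- Suppose one job is a host in its initial phase and the other is in a ramp with remaining time $R$. They stay together for time at most $R$. Their mean overflow time is at least $\mathbb E(1-e^{-2R})/2\ge\mathbb ER-\mathbb ER^2$. This is at least $\mathbb ER/2$, because $R$ is Erlang and $\mathbb ER^2\le\frac{M+1}{4M}\mathbb ER$.

For each guest, let $w$ be its partner's position if it joins a host in a ramp, and let $w=\infty$ otherwise. We have shown that
$$\lambda G^*-\Gamma(\sigma)\ge\langle L(w)\rangle-o(1). \tag{9}$$

**Step 4: Waiting.** Let the requests be the times at which hosts start their ramps. They satisfy the assumptions of Lemma 5. Assign each request to the first guest that joins that host during its ramp, if there is one.

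We claim that $L(W)\le L(w)+n\xi$, except for a set of guests with rate $o(1)$. This is immediate if $w\ge a$. So suppose that $w<a$, and take $M$ large enough that $\xi<a$.

Guest arrivals are independent of host trajectories. So the rate of guests that arrive while some unpunctual host ramp is in progress is at most $\lambda^2\,\mathbb E[\text{ramp duration};\text{ unpunctual}]=o(1)$. Discard these guests.

For any remaining guest, its partner has been in the ramp for at most $w+\xi<2a$. If the guest is the first to join, then $W\le w+\xi$, as claimed. Otherwise the previous guest to join lived for less than $2a<3a-\xi$, and so was unpunctual. Each unpunctual guest accounts for at most one such successor, and unpunctual guests have rate $o(1)$. This proves the claim.

By (9), Lemma 5 and (8), and since $\lambda s_j=r\ell_j/48$,
$$\lambda G^*-\Gamma(\sigma)\ge\frac14\sum_{j\le n}\varphi(r\ell_j/48)-o(1)\ge\frac{\Phi_\omega(r)}{384}-o(1).$$
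Lemma 4 and (4) give $\operatorname{err}(\sigma)\ge I_\omega(r)/4608-o(1)$. This is at least $I_\omega(r)/5000$ for large $M$.

**Step 5: Regularity.** For large $M$, (7) gives $h_0\le13\epsilon<1/5$, so (N2) holds.

From any phase, a job's remaining life splits into periods of constant size. For $1\le j\le n$, there is at most one period at level $j-1$, and its mean length is at most $s_j+1/(4M)\le\ell_j$. There are at most three other periods, each of mean length at most one.

The sizes at times $s$ and $s+t$ can differ only if $s$ lies within $t$ of the end of its period. By Jensen's inequality and (8),
$$\mathbb E_p\int_0^\infty d_h(J_s,J_{s+t})\,ds\le h_0\Big(\sum_{j\le n}\min\{\ell_j,t\}+3\min\{1,t\}\Big)\le5h_0\,\omega(t)\le\omega(t).\qquad∎$$

### 6.3 Fast Jobs: Proof of Part (b)

With speed $\nu$, two ramps drift apart by about $\sqrt\nu$ levels during a lifetime. We therefore give the guest a head start of that order. The opportunity to obtain it lasts for a time of order $\nu^{-1/2}$.

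**Step 1: The instance.** Put $v=\nu-2\ge1$, $\theta=\sqrt v/12$ and $n=\lceil4v\rceil$. Every job departs at rate $1$ from every phase.

- A host starts full and moves to level $0$ at rate $1$. It moves from level $0$ to level $1$ at rate $\theta$. It then climbs at rate $v$ until it reaches level $n+1$.
- A guest starts at level $0$ and climbs at rate $v$ until it reaches level $n$. From each level, it becomes permanently full at rate $1/4$.

Condition (N1) holds, the speed is at most $\nu$, and there are $2n+5\le8\nu$ phases.

Hosts arrive at rate $2(\theta+1)y$ and guests at rate $\lambda=(\theta+2)y$, where $y$ is chosen to make the total rate $r$. Then $\lambda\ge r/3$. In steady state, hosts enter level $0$ at rate $(\theta+1)y$, and the mean number at level $0$ is $y$. From an empty start, both values are upper bounds at all times.

Call a pairing *timely* if a guest joins a host at level $0$. The reference flow opens a server for each host. It adds a guest when the host enters level $0$, and replaces any guest that departs while the host is still at that level. This uses guests at rate $(\theta+1)y+y=\lambda$, as required.

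**Step 2: Gains.** Every pair lasts for an exponential time $\zeta$ of rate $2$, independent of its phase changes. Its gain is $1/2-\chi$, where $\chi$ is the probability of overflow just before time $\zeta$.

Pairings that are not timely have $\chi\ge1/2$:

- If the pairing involves a full host, then $\chi\ge2/3$.
- For two guests, $\chi=1$.
- Suppose a guest joins a host at level at least $1$. They overflow if the host's rate-$v$ clock has rung at least as often as the guest's. By symmetry, this has probability at least $1/2$.

Now consider a timely pairing. The guest becomes full before $\zeta$ with probability $1/9$. Any other overflow requires the event $E$ that the host leaves level $0$ before $\zeta$.

Let both rate-$v$ clocks run regardless of the jobs' phases. On $E$, let $N_0$ count the guest's rings before the host leaves level $0$. Let $N_1$ and $N_2$ count the host's and the guest's rings from then until $\zeta$. The levels are then $1+\min\{N_1,n\}$ and $\min\{N_0+N_2,n\}$. So an overflow requires $N_1\ge n$ or $N_0\le N_1-N_2$.

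Given $E$, the pair $(N_1,N_2)$ is exchangeable and independent of $N_0$, with $\mathbb EN_1=v/2$ and $\mathbb E(N_1-N_2)^2=v$. Also $\mathbb P(E,\,N_0=j)\le\theta/v$ for each $j$. Hence
$$\mathbb P(E,\,N_1\ge n)\le\frac{v}{2n}\le\frac18,\qquad \mathbb P(E,\,N_0\le N_1-N_2)\le\frac\theta v\Big(1+\frac{\sqrt v}2\Big)\le\frac18 .$$

Thus $1/9\le\chi\le1/9+1/4$, which gives $G^*\ge1/8$ and $O^*\ge1/18$. By (7), $h_0\le54\epsilon\le1$, so (N2) holds. Since $\bar N$ and $\lambda$ are proportional to $r$, the value of $h_0$ does not depend on $r$.

Let $U_T$ be the expected number of guests that arrive in $[0,T]$ and do not make a timely pairing. Put $U=\liminf U_T/T$. We have shown that
$$\lambda G^*-\Gamma(\sigma)\ge U/8. \tag{10}$$

**Step 3: Waiting.** Give each host an independent Poisson clock of rate $1$. While the host is at level $0$ and in a timely pair, let its guest depart at the rings of this clock instead of its own departure clock. This does not change the law of the system.

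Let the requests be the entries of hosts into level $0$, together with the rings of their clocks while they are at level $0$. These are independent of guest arrivals, and their intensity is at most $(\theta+1)y+y=\lambda$.

Assign to each timely guest the latest request of its host. Two timely pairings of the same host are separated by a ring, so the assigned requests are distinct. From an assigned request until its guest arrives, the host is at level $0$ and is not in a timely pair.

Let $\tau=1/(\theta+2)$. During $[0,T]$, hosts spend an expected total time of at most $yT=\lambda\tau T$ at level $0$. Each timely pairing covers a mean time $\tau$ at level $0$, and the expected covered time after $T$ is $O(1)$ as $T\to\infty$. The expected uncovered time is therefore at most
$$\lambda\tau T-(\lambda T-U_T)\tau+O(1)=\tau U_T+O(1).$$
This bounds the expected sum of $W$ over timely guests. Each other guest contributes $\tau$ to the sum of $\min\{W,\tau\}$.

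Lemma 5 now gives $2\tau U\ge\varphi(\lambda\tau)/4$. Since $\lambda\ge r/3$ and $\theta+2\ge\sqrt\nu/12$,
$$U\ge\frac18\min\big\{\lambda,\sqrt{\lambda(\theta+2)}\big\}\ge\frac1{48}\min\{r,\nu^{1/4}\sqrt r\}.$$
By (10) and Lemma 4, $\operatorname{err}(\sigma)\ge\min\{r,\nu^{1/4}\sqrt r\}/1152$. ∎

## 7 Conclusion

With time-varying sizes, whether two jobs fit depends on when they start. The single-server problem chooses starting times freely, and a real dispatcher cannot. For a fixed service limit, number of arrival types and small budget, we determined the worst-case cost of this difference under (N1) and (N2). It has order $I_\omega(r)$ for roughness $\omega$, and order $\min\{r,\nu^{1/4}\sqrt r\}$ for speed $\nu$.

Several questions remain.

- Our bounds do not match in their dependence on $K$, $m$ and $\epsilon$.
- Our hard instances use many phases to keep time. We do not know the worst-case gap in terms of the number of phases alone, beyond the lower bound of order $\min\{r,|\mathcal I|^{1/4}\sqrt r\}$.
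- Our hard instances charge for the event of an overflow. The worst case may be smaller when the cost is the amount of overflow on a single resource.

## References

[1] F. Baskett, K. M. Chandy, R. R. Muntz and F. G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *J. ACM* 22, 1975.

[2] S. G. Bobkov and M. Ledoux. Transport inequalities on Euclidean spaces for non-Euclidean metrics. *J. Fourier Anal. Appl.* 26, 2020.

[3] S. Caracciolo, M. P. D'Achille, V. Erba and A. Sportiello. The Dyck bound in the concave 1-dimensional random assignment model. *J. Phys. A* 53, 2020. arXiv:1904.10867.

[4] M. Goldman and D. Trevisan. On the concave one-dimensional random assignment problem and Young integration theory. arXiv:2305.09234.

[5] A. E. Holroyd, R. Pemantle, Y. Peres and O. Schramm. Poisson matching. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.

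[6] Y. Hong, Q. Xie and W. Wang. Near-optimal stochastic bin-packing in large service systems with time-varying item sizes. arXiv:2209.04123.

[7] Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*, 2023.

[8] Y. Hong, Q. Xie, Y. Chen and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

[9] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[10] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[11] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[12] A. L. Stolyar. An infinite server system with general packing constraints. *Oper. Res.* 61, 2013.

[13] A. L. Stolyar and Y. Zhong. A large-scale service system with packing constraints: Minimizing the number of occupied servers. *ACM SIGMETRICS*, 2013.

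[14] A. L. Stolyar and Y. Zhong. A service system with packing constraints: Greedy randomized algorithm achieving sublinear in scale optimality gap. *Stoch. Syst.* 11, 2021.
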